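# Accelerating Safe Policy Adaptation: Optimal Rates under Two Projection Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe learning from a baseline policy leads to minimizing a smooth nonconvex function over the intersection of two compact convex sets, each accessible only through its own projection. For this problem, Yang et al. (2021) state an $\mathcal O(\epsilon^{-2})$ guarantee for reaching an $\epsilon$-first order stationary point. We determine the deterministic, dimension-free complexity of the problem for every modulus of continuity of the Hessian, with no constraint qualification. Our algorithm returns an $\epsilon$-stationary point that lies in the first set and within distance $\delta$ of the second. With a Lipschitz Hessian it uses $\mathcal O(\epsilon^{-7/4})$ gradient evaluations and $\mathcal O(\epsilon^{-7/4}+\epsilon^{-5/4}\delta^{-1})$ projections. For indefinite quadratics the counts are $\mathcal O(\epsilon^{-3/2})$ and $\mathcal O(\epsilon^{-3/2}+\epsilon^{-1}\delta^{-1})$. Lower bounds show that the number of evaluations and the total number of oracle calls are optimal up to constants.

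## 1. Introduction

An agent that learns from a baseline policy has to stay near that policy and also respect a cost constraint. The algorithm SPACE of Yang et al. (2021) follows each reward step with one projection for each requirement. Its analysis models the requirements as compact convex sets and the negative reward as a twice continuously differentiable function. The main theorem asserts convergence to an $\epsilon$-first order stationary point ($\epsilon$-FOSP) within $\mathcal O(\epsilon^{-2})$ iterations.

There are two obstacles to improving this rate. First, second-order smoothness speeds up unconstrained methods, but constraints can remove the benefit. When stationarity is measured by the normal-cone residual, even a quadratic on one convex set requires $\Omega(\epsilon^{-2})$ gradients and projections (Hamaguchi et al., 2026). Second, the two sets may meet at an arbitrarily small angle, so there need be no bounded Lagrange multiplier. With infeasibility of order $\epsilon$, the best earlier rates we know for two general sets, apart from the assertion above, are $\epsilon^{-3}$ in general and $\epsilon^{-5/2}$ under Slater's condition.

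We address both obstacles with an iteration in three steps. The first step contracts the two sets around the current point until the objective is nearly quadratic on them. The second runs a momentum method on the contracted sets. The third tests a short list of extrapolated points, all of which remain in the contracted sets. Either one of them makes progress, or the average of the momentum iterates is stationary.

We make two contributions. **(1)** Under the assumptions of Yang et al., we prove a guarantee with explicit parameters that uses $o(\epsilon^{-2})$ evaluations for every Hessian modulus that vanishes at zero. At infeasibility $\delta=\epsilon$, the total number of oracle calls is $\mathcal O(\epsilon^{-9/4})$ for Lipschitz Hessians and $\mathcal O(\epsilon^{-2})$ for quadratics. **(2)** We prove matching lower bounds for every modulus and every $\delta$. They also show that the guarantee stated for SPACE cannot hold with a constant depending only on the parameters in its assumptions.

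## 2. Related Work

**Safe RL with projections.** SPACE extends the projection-based method of Yang et al. (2020) by a second set around the baseline policy. We study the optimization problem on which its convergence theorem is posed.

**Nonconvex minimization over intersections.** Three-operator splitting reaches infeasibility $\epsilon$ and an averaged form of $\epsilon$-stationarity in $\mathcal O(\epsilon^{-3})$ iterations (Yurtsever et al., 2021). The bilevel method of Jiang et al. (2023), applied to a squared distance, takes $\mathcal O(\epsilon^{-2}+\epsilon^{-1}\delta^{-2})$ linear minimizations over one set cut by a half-space. Penalty methods reach approximate KKT points in $\mathcal O(\epsilon^{-3})$ steps (Kong et al., 2019), or $\tilde{\mathcal O}(\epsilon^{-5/2})$ steps under Slater's condition (Lin et al., 2019). Our bounds exploit continuity of the Hessian and need no constraint qualification.

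**Acceleration from second-order smoothness.** Without constraints, a Lipschitz Hessian gives the rate $\epsilon^{-7/4}$ (Carmon et al., 2017; Li and Lin, 2023), which is optimal (Zhou, 2026). Marumo and Takeda (2024) treat Hölder Hessians. The LUR framework (2026) transfers unconstrained rates to problems described by inequality constraint functions. For explicit quadratic programs, Ye (1998) obtains a dimension-dependent $\tilde{\mathcal O}(1/\epsilon)$ bound. Our sets are arbitrary and are known only through projections.

**Techniques we build on.** Turning a failure of convexity into descent is due to Carmon et al. (2017). Certifying stationarity at an average of iterates follows Li and Lin (2023) and Marumo and Takeda (2024). We also use contracted domains (Doikov and Nesterov, 2023), gradient sliding (Lan and Ouyang, 2022) and estimate sequences (Tseng, 2008; Nesterov, 2013). The lower bound uses resisting rotations (Carmon et al., 2020), links that alternate between two oracles (Arjevani and Shamir, 2015), and chains with separate entry and readout coordinates (Zhou, 2026).

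## 3. Problem Formulation

Let $\theta\in\mathbb R^n$ parameterize a policy and let $f$ be the negative reward. Let $\mathcal C_1$ be the cost constraint set and $\mathcal C_2$ the region around the baseline. The problem is
$$\min_{\theta\in\mathcal C_1\cap\mathcal C_2} f(\theta).$$
We keep the hypotheses of Yang et al. (2021). The norm $\|\cdot\|$ is Euclidean.

**Assumption 1.** The sets $\mathcal C_1,\mathcal C_2$ are compact and convex, and they intersect. The function $f$ is twice continuously differentiable on an open set $\mathcal X$ containing both. Moreover:

- (1.1) $\nabla f$ is $L$-Lipschitz on $\mathcal X$.
- (1.2) $\|\nabla f\|\le G$ on $\mathcal X$.
- (1.3) Both sets have diameter at most $H$.

A *modulus* for $f$ is a nondecreasing concave function $\omega:[0,\infty)\to[0,2L]$ such that
$$\|\nabla^2f(\theta)-\nabla^2f(\theta')\|\le\omega(\|\theta-\theta'\|)\qquad\text{for all }\theta,\theta'\in\mathcal C_1 .$$
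This adds no hypothesis, since $\omega\equiv2L$ always qualifies. Because $\nabla^2 f$ is uniformly continuous on $\mathcal C_1$, there is also always a modulus with $\omega(0+)=0$. Our bounds depend on $\omega$ through the integer
$$K_\epsilon=\min\{K\in\{1,2,\dots\}:\ H^2\omega(H/K)\le K\epsilon\}.$$
If $\epsilon\le LH^2$, then $K_\epsilon\le3LH^2/\epsilon$.

We call $\theta$ an *$(\epsilon,\delta)$-FOSP* if $\theta\in\mathcal C_1$, $\operatorname{dist}(\theta,\mathcal C_2)\le\delta$, and
$$\nabla f(\theta)^T(\vartheta-\theta)\ge-\epsilon\qquad\text{for all }\vartheta\in\mathcal C_1\cap\mathcal C_2 .$$
This is Definition 3 of Yurtsever et al. (2021). For $\delta=0$ it is the $\epsilon$-FOSP that Yang et al. use under the KL-divergence projection.

An *evaluation* returns $f(\theta)$ and $\nabla f(\theta)$. A *projection* returns
$$\arg\min_{\theta'\in\mathcal C_i}(\theta'-\theta)^TF^k(\theta'-\theta)$$
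for a chosen $i\in\{1,2\}$. The known positive definite matrix $F^k$ is the Fisher matrix for the KL-divergence projection and the identity for the 2-norm projection. It is held fixed during iteration $k$ and may change arbitrarily between iterations. Let $\kappa$ bound its condition number. Scaling $F^k$ does not change the projection, so we normalize $I\preceq F^k\preceq\kappa I$.

## 4. Contracted Accelerated Projection with Extrapolation (CAPE)

CAPE keeps a pair $z=(\theta,\theta')\in\mathcal Z=\mathcal C_1\times\mathcal C_2$. Write $Az=\theta-\theta'$. Progress is measured by the potential
$$\Phi(z)=f(\theta)-\tau\log\big(1-\|Az\|^2/\delta^2\big).$$
With $K=K_\epsilon$, the parameters are
$$\tau=\frac\epsilon3,\quad \ell=\frac{10^{-5}}K,\quad E=\ell^2K\epsilon,\quad \rho_*=\sqrt{\frac{5E}\tau},\quad T=\Big\lceil\sqrt{\frac{\kappa LH^2}{K\epsilon}}\Big\rceil,\quad\gamma=\frac1{2T}.$$
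Note that $\rho_*\le1/20$. During iteration $k$ we measure pairs $d=(d^{(1)},d^{(2)})$ in the norm $|d|^2=\sum_{i=1}^2 (d^{(i)})^TF^kd^{(i)}$. The following lemma provides the inner solver.

**Lemma 4.1 (Inner Solver).** *Let $\mathcal D$ be compact and convex, let $p\in\mathcal D$, and let $B,\Lambda>0$. Let $\chi$ be convex and $\Lambda$-smooth with respect to $|\cdot|$. With $\lceil2\sqrt{\Lambda/B}\rceil$ projections onto $\mathcal D$ in that norm, one can compute $s,p^+\in\mathcal D$ such that*
$$\chi(s)-\chi(u)\le B\big(|u-p|^2-|u-p^+|^2\big)-\tfrac B2|s-p|^2\qquad\text{for all }u\in\mathcal D.\tag{1}$$
*In particular, $|s-p^+|\le|s-p|$.*

*Proof.* See Section A. ∎

**Initialization.** Project any point onto each set to obtain $p\in\mathcal Z$. Apply Lemma 4.1 on $\mathcal Z$ with $\chi(z)=\|Az\|^2$, $\Lambda=4$ and $B=\delta^2/(4\kappa H^2)$, and put $z^0=s$. Taking $u=(\vartheta,\vartheta)$ with $\vartheta\in\mathcal C_1\cap\mathcal C_2$ in (1) gives $\|Az^0\|^2\le\delta^2/2$.

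Iteration $k=0,1,\dots$ starts from $z^k=(\theta^k,\theta'^k)$ and proceeds as follows.

**Step 1 (contract).** Set
$$r=Az^k,\quad\sigma=1-\frac{\|r\|^2}{\delta^2},\quad\alpha=\ell\sigma,\quad\mathcal D=\alpha(\mathcal Z-z^k),\quad D^2=2\kappa\alpha^2H^2,\quad B=\frac E{D^2}.$$
With $\lambda=2\tau r/(\sigma\delta^2)$, define
$$q(d)=f(\theta^k+d^{(1)})-f(\theta^k)+\langle\lambda,Ad\rangle,\qquad\rho(d)=\frac{\|Ad\|}{\sigma\delta},\qquad h(d)=7\tau\rho(d)^2 .$$

**Step 2 (accelerate).** Put $d_0=s_0=p_0=0$. For $t=1,\dots,T$:

1. Let $y_t=d_{t-1}+\frac\gamma2(s_{t-1}-d_{t-1})$ and $g_t=\nabla q(y_t)$.
2. Obtain $(s_t,p_t)$ from Lemma 4.1 with center $p_{t-1}$, with $\Lambda=28\gamma^2\tau/(\sigma\delta)^2$, and with
$$\chi_t(s)=\gamma\langle g_t,s\rangle+h\big((1-\gamma)d_{t-1}+\gamma s\big).$$
3. Let $d_t=(1-\gamma)d_{t-1}+\gamma s_t$.
4. If $\rho(d_t)>\rho_*$, choose $d$ on the segment $[d_{t-1},d_t]$ with $\rho(d)=\rho_*$, set $z^{k+1}=z^k+d$, and end the iteration.

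**Step 3 (extrapolate).** Let $\bar y=\frac1T\sum_{t=1}^Ty_t$. The *test points* are
$$d_T,\qquad2\bar y,\qquad d_T\pm\tfrac13(y_t-\bar y)\quad(1\le t\le T).$$
If some test point $d$ satisfies $\Phi(z^k+d)\le\Phi(z^k)-E$, set $z^{k+1}=z^k+d$. Otherwise stop and return $\hat\theta=\theta^k+\bar y^{(1)}$.

**Remarks.** A projection onto $\mathcal D$ consists of one projection onto each $\mathcal C_i$. The inner solver never evaluates $f$. The factor $\sigma$ in $\alpha$ shortens the steps when the barrier is steep, so the cost of an iteration does not depend on the size of $\lambda$.

## 5. A Theoretical Analysis of CAPE

**Theorem 5.1 (Finite-Time Guarantee of CAPE).** *Let Assumption 1 hold, let $\omega$ be a modulus for $f$, and let $0<\epsilon\le\min\{GH,LH^2\}$ and $\delta>0$. CAPE returns an $(\epsilon,\delta)$-FOSP after at most*
$$N_f=\mathcal O\Big(\frac{GH}\epsilon\sqrt{\kappa K_\epsilon}\,\sqrt{\frac{LH^2}\epsilon}\Big)\ \text{ evaluations and }\ N_P=\mathcal O\Big(\frac{GH}\epsilon\sqrt{\kappa K_\epsilon}\,\Big(\sqrt{\frac{LH^2}\epsilon}+\frac H\delta\Big)\Big)\ \text{ projections,}$$
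*where the hidden constants are absolute. Every iteration except the last satisfies*
$$\Phi(z^{k+1})\le\Phi(z^k)-10^{-10}\,\epsilon/K_\epsilon .$$
*Every point at which $f$ is evaluated lies in $\mathcal C_1$ and within distance $\delta$ of $\mathcal C_2$.*

*Proof.* See Section B. ∎

**Corollary 5.2 (Exact Feasibility).** *Suppose in addition that we know $\theta^\circ\in\mathcal C_1$ and $\varrho>0$ such that the ball of radius $\varrho$ about $\theta^\circ$ lies in $\mathcal C_2$. Then an $(\epsilon,0)$-FOSP can be found within the bounds of Theorem 5.1 with $\delta=\varrho\epsilon/(2GH)$. All evaluations take place in $\mathcal C_1\cap\mathcal C_2$.*

*Proof.* See Section C. ∎

**Theorem 5.3 (Matching Lower Bounds).** *There is an absolute constant $c>0$ with the following property. Fix $L,H,\delta>0$ and a nondecreasing concave $\omega:[0,\infty)\to[0,2L]$. Let $G=LH$, $F^k=I$ and $0<\epsilon\le cLH^2$. Suppose a deterministic method returns an $(\epsilon,\delta)$-FOSP on every instance with these parameters, in every dimension, using at most $N_f<\infty$ evaluations and $N_P<\infty$ projections. Then*
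$$N_f\ge c\,\frac{GH}\epsilon\sqrt{K_\epsilon}\sqrt{\frac{LH^2}\epsilon},\qquad N_f+N_P\ge c\,\frac{GH}\epsilon\sqrt{K_\epsilon}\Big(\sqrt{\frac{LH^2}\epsilon}+\frac H\delta\Big).$$
*If $\delta\le cH/\sqrt{K_\epsilon}$, then also $N_P\ge c\,\frac{GH}\epsilon\sqrt{K_\epsilon}\,\frac H\delta$.*

*Proof.* See Section D. ∎

The theorems have three consequences.

**(1)** With the other parameters fixed, the optimal orders are as follows.

| Hessian | $K_\epsilon$ | Evaluations | Extra term in total calls | Total at $\delta=\epsilon$ |
|---|---|---|---|---|
| only bounded | $\epsilon^{-1}$ | $\epsilon^{-2}$ | $\epsilon^{-3/2}\delta^{-1}$ | $\epsilon^{-5/2}$ |
| $\nu$-Hölder | $\epsilon^{-\frac1{1+\nu}}$ | $\epsilon^{-\frac{4+3\nu}{2+2\nu}}$ | $\epsilon^{-\frac{3+2\nu}{2+2\nu}}\delta^{-1}$ | $\epsilon^{-\frac{5+4\nu}{2+2\nu}}$ |
| Lipschitz | $\epsilon^{-1/2}$ | $\epsilon^{-7/4}$ | $\epsilon^{-5/4}\delta^{-1}$ | $\epsilon^{-9/4}$ |
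| constant | $1$ | $\epsilon^{-3/2}$ | $\epsilon^{-1}\delta^{-1}$ | $\epsilon^{-2}$ |

Whenever $\omega(0+)=0$ we have $K_\epsilon=o(1/\epsilon)$, and hence $N_f=o(\epsilon^{-2})$. In a finite discounted MDP with a softmax policy and smooth activations, $f$ is infinitely differentiable, so the Lipschitz row applies.

**(2)** Both kinds of projection lead to the same notion of stationarity. The Fisher matrices enter only through the factor $\sqrt\kappa$.

**(3)** For a single set, take $\mathcal C_1=\mathcal C_2$ and $\delta=H$. The output is then exactly feasible. In particular, an $\epsilon$-FOSP of an indefinite quadratic on any compact convex set costs $\Theta(\epsilon^{-3/2})$ oracle calls. This is consistent with the $\Omega(\epsilon^{-2})$ bound of Hamaguchi et al. (2026), whose stationarity criterion is stronger.

**Comparison to Yang et al. (2021).** **(1) Algorithm.** CAPE uses the oracles of their convergence analysis, but it is a different algorithm from SPACE. Its step sizes are explicit. Their step sizes are defined by an equation involving the iterates they produce, with no lower bound on their size. **(2) Theory.** We reduce their $\mathcal O(\epsilon^{-2})$ gradient evaluations to the optimal number for each modulus. **(3) Feasibility.** For small $\delta$, our projection count exceeds the $\mathcal O(\epsilon^{-2})$ that their statement implies. Theorem 5.3 shows that this is unavoidable. Letting $\delta\to0$, no bound depending only on $L,G,H,\epsilon$ can guarantee exact feasibility under Assumption 1 alone. Section D shows that this applies to SPACE for every sequence of step sizes.

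## 6. Conclusion

We determined how the cost of finding a stationary point over two convex sets depends on the accuracy, the allowed infeasibility and the regularity of the Hessian. Several limitations remain. The lower bounds concern deterministic methods in high dimension, and we do not claim optimal dependence on $\kappa$ or on the ratio $G/(LH)$. CAPE needs the problem parameters and exact evaluations, and its constants are not tuned. As in the original analysis, both sets are convex in the policy parameters, which is an idealization for neural policies.

# Supplementary Material

**Outline.** Section A proves Lemma 4.1. Sections B and C prove the upper bounds. Section D proves the lower bounds.

## A. Proof of the Inner Solver Guarantee in Lemma 4.1

Let $J=\lceil2\sqrt{\Lambda/B}\rceil$, $a_j=2j/(BJ(J+1))$ and $W_j=\sum_{i\le j}a_i$. Then $W_J=1/B$ and $\Lambda a_j^2\le W_j$. Put $R(u)=\frac B2|u-p|^2$, $\Psi_0(u)=\frac12|u-p|^2$ and $x_0=\zeta_0=p$.

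For $j=1,\dots,J$, let $l_j$ be the tangent affine function of $\chi$ at $\tilde x_j=(W_{j-1}x_{j-1}+a_j\zeta_{j-1})/W_j$, and set
$$\Psi_j=\Psi_{j-1}+a_j(l_j+R),\qquad\zeta_j=\arg\min_{\mathcal D}\Psi_j,\qquad x_j=\frac{W_{j-1}x_{j-1}+a_j\zeta_j}{W_j}.$$
Computing $\zeta_j$ takes one projection.

We claim that $W_j(\chi+R)(x_j)\le\Psi_j(\zeta_j)$. This is clear for $j=0$. For the inductive step, use the 1-strong convexity of $\Psi_{j-1}$, the bound $l_j\le\chi$, and the identity $x_j-\tilde x_j=\frac{a_j}{W_j}(\zeta_j-\zeta_{j-1})$:
$$\begin{aligned}\Psi_j(\zeta_j)&\ge W_{j-1}(l_j+R)(x_{j-1})+a_j(l_j+R)(\zeta_j)+\tfrac12|\zeta_j-\zeta_{j-1}|^2\\&\ge W_j\Big[(l_j+R)(x_j)+\tfrac\Lambda2|x_j-\tilde x_j|^2\Big]\ge W_j(\chi+R)(x_j).\end{aligned}$$

The function $\Psi_J$ is 2-strongly convex, and $\Psi_J(u)\le|u-p|^2+\chi(u)/B$. Hence, for $u\in\mathcal D$,
$$(\chi+R)(x_J)/B+|u-\zeta_J|^2\le|u-p|^2+\chi(u)/B .$$
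This is (1) with $s=x_J$ and $p^+=\zeta_J$. Taking $u=s$ gives the last assertion. ∎

## B. Proof of the Finite-Time Guarantee in Theorem 5.1

Fix an iteration with $z^k\in\mathcal Z$ and $\|r\|<\delta$. Then $0\in\mathcal D$, $z^k+\mathcal D\subseteq\mathcal Z$, and $\mathcal D$ has $|\cdot|$-diameter at most $D$. All of $d_t,s_t,p_t,y_t$ lie in $\mathcal D$. Since $\|Ad\|^2\le2|d|^2$, each $\chi_t$ is $\Lambda$-smooth.

Let $\bar q$ be the second-order Taylor polynomial of $q$ at $0$. Write $Q[v]=v^T\nabla^2q(0)v$, so that $|Q[v]|\le L|v|^2$, and put $\psi=\bar q+h$.

For $d\in\mathcal D$, the vector $\nabla q(d)-\nabla\bar q(d)$ is supported on the first block and has Euclidean norm at most $\omega(H/K)\alpha H$. Since $\omega(H/K)\alpha^2H^2\le E$, we obtain
$$|q(d)-\bar q(d)|\le E,\qquad|\langle\nabla q(d)-\nabla\bar q(d),a-b\rangle|\le E\qquad(d,a,b\in\mathcal D).\tag{2}$$

Put $v_0=0$ and $v_t=d_t-d_{t-1}=\gamma(s_t-d_{t-1})$. The updates give
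$$y_t=d_{t-1}+\tfrac{1-\gamma}2v_{t-1},\qquad v_t-(1-\gamma)v_{t-1}=\gamma(s_t-s_{t-1}).\tag{3}$$
By the choice of $T$,
$$L\gamma^2\le\frac{K\epsilon}{4\kappa H^2}\le\frac B2,\qquad\text{and so}\qquad|Q[v_t]|\le L\gamma^2D^2\le\frac E2 .\tag{4}$$

We need three lemmas.

**Lemma B.1 (Barrier Model).** *If $d\in\mathcal D$ and $\rho(d)\le1/5$, then $\|A(z^k+d)\|<\delta$ and*
$$\Phi(z^k+d)-\Phi(z^k)\le\bar q(d)+6\tau\rho(d)^2+E .$$

*Proof.* Write $\rho=\rho(d)$. We have $1-\|r+Ad\|^2/\delta^2=\sigma(1-\xi)$, where $\xi=\langle\lambda,Ad\rangle/\tau+\sigma\rho^2$. Since $|\langle\lambda,Ad\rangle|\le2\tau\rho$, we get $|\xi|\le2.2\rho<1/2$. Therefore
$$-\tau\log(1-\xi)\le\tau(\xi+\xi^2)\le\langle\lambda,Ad\rangle+6\tau\rho^2 .$$
Add the change in $f$ and apply (2). ∎

**Lemma B.2 (Momentum Phase).** *Every computed $d_t$ satisfies $\psi(d_t)\le2E$. If all $T$ steps are performed, then for every $u\in\mathcal D$,*
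$$\frac1T\sum_{t=1}^T\langle\nabla\bar q(y_t),y_t-u\rangle\le7E-2\psi(d_T)+h(u).$$

*Proof.* The midpoint rule is exact for $\bar q$. Together with (3) it gives
$$\bar q(d_i)-\bar q(d_{i-1})=\langle\nabla\bar q(y_i),v_i\rangle+\tfrac14\big(Q[v_i]-(1-\gamma)^2Q[v_{i-1}]\big)+\tfrac{\gamma^2}4Q[s_i-s_{i-1}].$$
Sum over $i\le t$ and bound the three terms in turn.

- By (2), replacing $\nabla\bar q(y_i)$ by $g_i$ changes the first sum by at most $\gamma TE=E/2$.
- The second sum equals $\frac14\big(Q[v_t]+(2\gamma-\gamma^2)\sum_{i<t}Q[v_i]\big)$. By (4), this is at most $E/4$.
- We have $|s_i-s_{i-1}|^2\le2|s_i-p_{i-1}|^2+2|s_{i-1}-p_{i-1}|^2$. By the last assertion of Lemma 4.1, $s_0=p_0$ and (4), the third sum is at most $\frac B2\sum_{i\le t}|s_i-p_{i-1}|^2$.

Hence
$$\bar q(d_t)\le E+\sum_{i\le t}\Big(\langle g_i,v_i\rangle+\tfrac B2|s_i-p_{i-1}|^2\Big).$$

Now apply (1) at step $i$ with a comparator $u_i\in\mathcal D$. By convexity of $h$,
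$$\chi_i(s_i)-\chi_i(u_i)\ge\langle g_i,v_i\rangle+h(d_i)-h(d_{i-1})+\gamma\big[\langle g_i,d_{i-1}-u_i\rangle+h(d_{i-1})-h(u_i)\big].$$
Summing over $i\le t$ and using the preceding bound on $\bar q(d_t)$ yields
$$\psi(d_t)+\gamma\sum_{i\le t}\big[\langle g_i,d_{i-1}-u_i\rangle+h(d_{i-1})-h(u_i)\big]\le E+B\sum_{i\le t}\big(|u_i-p_{i-1}|^2-|u_i-p_i|^2\big).\tag{5}$$

First take $u_i=d_{i-1}$. The sum on the left vanishes. Since $d_0=p_0$, the sum on the right is at most
$$\sum_{1\le i<t}\big(|d_i-p_i|^2-|d_{i-1}-p_i|^2\big)\le2\gamma TD^2=D^2 .$$
Thus $\psi(d_t)\le2E$. As $h\ge0$, also $\bar q(d_t)\le2E$.

Next take $u_i=u$ and $t=T$. The sum on the right of (5) telescopes to at most $D^2$. Using $h\ge0$ and (2), we get
$$\frac1T\sum_{t=1}^T\langle\nabla\bar q(y_t),d_{t-1}-u\rangle\le5E-2\psi(d_T)+h(u).\tag{6}$$
Finally, for $t\ge2$ the midpoint rule gives
$$\langle\nabla\bar q(y_t),v_{t-1}\rangle=\bar q(d_{t-1})-\bar q(d_{t-2})+(1-\tfrac\gamma2)Q[v_{t-1}].$$
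By (3) and (4), it follows that
$$\frac1T\sum_{t=1}^T\langle\nabla\bar q(y_t),y_t-d_{t-1}\rangle\le\frac{1-\gamma}{2T}\Big(2E+\frac{TE}2\Big)\le2E .$$
Adding this to (6) completes the proof. ∎

**Lemma B.3 (Test Points).** *If Step 3 is reached, every test point $d$ lies in $\mathcal D$ and has $\rho(d)\le4\rho_*\le1/5$.*

*Proof.* We have $d_t=\sum_{j\le t}\gamma(1-\gamma)^{t-j}s_j$ and $(1-\gamma)^T\ge1/2$. So the coefficients of $d_T$ on $s_1,\dots,s_T$ lie in $[\gamma/2,\gamma]$ and sum to at most $1/2$. The coefficients of each $y_t$, and hence of $\bar y$, lie in $[0,3\gamma/2]$ and sum to at most $1/2$.

Every test point therefore has nonnegative coefficients with sum at most $1$. It lies in $\mathcal D$ because $\mathcal D$ is convex and contains $0$.

The function $\rho$ is a seminorm, and $\rho(d_t)\le\rho_*$ for all $t$. So (3) gives $\rho(y_t)\le2\rho_*$, which implies the second claim. ∎

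We now prove Theorem 5.1.

**Every nonfinal iteration decreases $\Phi$ by at least $E$.** In Step 3 this is the acceptance rule. Suppose instead that the iteration ends in Step 2, at $d\in[d_{t-1},d_t]$. The quadratic $\psi$ is at most $2E$ at both endpoints, and its second derivative along $v_t$ is at least $-E/2$. Hence $\psi(d)\le3E$. By Lemma B.1,
$$\Phi(z^k+d)-\Phi(z^k)\le\psi(d)-\tau\rho_*^2+E\le-E .$$

In both cases $z^{k+1}\in\mathcal Z$ and $\|Az^{k+1}\|<\delta$, so the next iteration is well defined. A point $y_t$ is queried only after the earlier $d_i$ have passed the check in Step 2, so $\rho(y_t)\le2\rho_*$. Lemmas B.1 and B.3 then give the claim about evaluation points.

**The output is an $(\epsilon,\delta)$-FOSP.** Suppose no test point is accepted. Lemmas B.1 and B.3 give $\psi(d_T)\ge-2E$ and, for every test point $d$,
$$\bar q(d)\ge-2E-6\tau(4\rho_*)^2\ge-500E .$$
Since $\bar q$ is quadratic, $\bar q(0)=0$ and $\bar q(d_T)\le2E$, we obtain
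$$\tfrac19Q[y_t-\bar y]=\sum_\pm\bar q\big(d_T\pm\tfrac13(y_t-\bar y)\big)-2\bar q(d_T)\ge-1004E,$$
$$\langle\nabla\bar q(\bar y),\bar y\rangle=\tfrac12\bar q(2\bar y)\ge-250E .$$

Fix $\vartheta\in\mathcal C_1\cap\mathcal C_2$ and let $u=\alpha((\vartheta,\vartheta)-z^k)\in\mathcal D$. Then $Au=-\alpha r$, so $\rho(u)\le\ell$ and $h(u)\le7\tau\ell^2\le3E$. Because $\nabla\bar q$ is affine, Lemma B.2 gives
$$\langle\nabla\bar q(\bar y),\bar y-u\rangle=\frac1T\sum_t\Big(\langle\nabla\bar q(y_t),y_t-u\rangle-Q[y_t-\bar y]\Big)\le14E+9036E .$$
Subtract $(1-\alpha)\langle\nabla\bar q(\bar y),\bar y\rangle$ and apply (2), noting that $\alpha\bar y\in\mathcal D$. This gives $\langle\nabla q(\bar y),\alpha\bar y-u\rangle\le10^4E$. Dividing by $\alpha$,
$$\nabla f(\hat\theta)^T(\hat\theta-\vartheta)+\langle\lambda,r+A\bar y\rangle\le\frac{10^4E}\alpha=\frac\epsilon{10\sigma}\le\frac{2\tau}\sigma .$$
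Here $\langle\lambda,r\rangle=2\tau/\sigma-2\tau$ and $|\langle\lambda,A\bar y\rangle|\le2\tau\rho(\bar y)\le\tau$. The terms in $1/\sigma$ cancel, leaving
$$\nabla f(\hat\theta)^T(\hat\theta-\vartheta)\le3\tau=\epsilon .$$
Since $\bar y\in\mathcal D$ and $\rho(\bar y)\le1/5$, we also have $\hat\theta\in\mathcal C_1$ and $\operatorname{dist}(\hat\theta,\mathcal C_2)<\delta$.

**Counting oracle calls.** We have $\Phi(z^0)-\inf\Phi\le GH+\tau\log2\le2GH$. So there are at most $1+2GH/E=\mathcal O(KGH/\epsilon)$ iterations.

Each iteration uses $\mathcal O(T)$ evaluations. Since $K\le3LH^2/\epsilon$, we have $T=\mathcal O\big(\sqrt{\kappa LH^2/(K\epsilon)}\big)$. Moreover,
$$\frac\Lambda B=\frac{14\,\kappa H^2}{3\,T^2K\delta^2},$$
so each iteration uses $\mathcal O\big(T+\sqrt{\kappa/K}\,H/\delta\big)$ projections. Initialization uses $\mathcal O(1+\sqrt\kappa H/\delta)$ projections. Multiplying the per-iteration costs by the number of iterations gives the stated bounds. ∎

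## C. Proof of Exact Feasibility in Corollary 5.2

Let $t=\epsilon/(2GH)$, $\delta=t\varrho$ and $\phi(\theta)=(1-t)\theta+t\theta^\circ$. The map $\phi$ sends each $\mathcal C_i$ into itself. So $f\circ\phi$ satisfies Assumption 1 with the same constants and modulus. Run CAPE on $f\circ\phi$ with accuracies $(\epsilon/2,\delta)$. Since $K_{\epsilon/2}\le2K_\epsilon$, the cost is as claimed.

If $\theta\in\mathcal C_1$, $\theta'\in\mathcal C_2$ and $\|\theta-\theta'\|\le\delta$, then
$$\phi(\theta)=(1-t)\theta'+t\Big(\theta^\circ+\tfrac{1-t}t(\theta-\theta')\Big)\in\mathcal C_1\cap\mathcal C_2 .$$
Thus $f$ is evaluated only at feasible points, and $\tilde\theta=\phi(\hat\theta)$ is feasible. For every feasible $\vartheta$,
$$\nabla f(\tilde\theta)^T(\tilde\theta-\vartheta)=\nabla(f\circ\phi)(\hat\theta)^T(\hat\theta-\vartheta)+t\,\nabla f(\tilde\theta)^T(\theta^\circ-\vartheta)\le\frac\epsilon2+tGH=\epsilon .\qquad∎$$

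## D. Proof of the Lower Bounds in Theorem 5.3

Auxiliary notation in this section is independent of Sections A to C. The instance consists of $N$ blocks that must be traversed in order. The blocks share one budget, which keeps the diameter bounded however large $N$ is.

**The construction.** Fix integers $N,b\ge1$ and an even integer $m\ge2$. Put $R=240b$ and $W=508R$. A point $x$ has coordinates $S_2,\dots,S_{N+1}$ and
$$u_{ijl}\qquad(1\le i\le N,\quad1\le j\le2b-1,\quad0\le l\le m).$$
Write $S_1=1$ and $\mu_i=S_i-S_{i+1}$. We call $(u_{ijl})_{l=0}^m$ a *chain* and denote its ends by $v_{ij}=u_{ij0}$ and $w_{ij}=u_{ijm}$. Define the polytope
$$\mathcal B=\Big\{x:\ S_1\ge S_2\ge\dots\ge S_{N+1}\ge0,\quad u\ge0,\quad\sum_ju_{ijl}\le R\mu_i\ \text{ for all }i,l\Big\}.$$

If $b=1$, let $U\equiv0$. If $b\ge2$, let $U$ vanish on $(-\infty,1]$ and satisfy $U''(w)=6\min\{1,(w-1)_+\}$. In the latter case $U'(w)\ge6(w-2)$, so
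$$wU'(w)-3w^2\ge3w^2-12w\ge-12\min\{1,w\}\qquad(w\ge0).\tag{7}$$
Define $f_0=-W\sum_{i\ge2}S_i^2+\Gamma$, where
$$\Gamma=\sum_{i=1}^N\Big[\sum_jU(w_{ij})-S_iv_{i1}-\sum_{j\ge2}w_{i,j-1}v_{ij}-60\,S_{i+1}\sum_{j\ge b}w_{ij}\Big].$$
For $b=1$, the function $f_0$ is quadratic.

With $\beta=H/(4R)$, equip the space with the Euclidean norm
$$\|x\|^2=\frac{H^2}{16N}\sum_{i\ge2}S_i^2+\beta^2\sum_{i,j}\Big(v_{ij}^2+w_{ij}^2+\frac1m\sum_{0<l<m}u_{ijl}^2\Big).$$
Gradients and projections refer to this norm. The coordinate axes are orthogonal in it. The pairing $\langle\nabla f_0(x),y\rangle$ is a directional derivative, so it does not depend on the weights. On $\mathcal B$ we have $\sum_{i,j}u_{ijl}\le R$ for each $l$. Hence $\|x\|\le H/2$ on $\mathcal B$, and $\operatorname{diam}\mathcal B\le H$.

We use two instances.

- **Instance I.** Here $\mathcal C_1=\mathcal C_2=\mathcal B$ and $f=\frac\epsilon b(f_0+P)$, where $P=\frac m2\sum_{i,j}\sum_{l<m}(u_{ijl}-u_{ij,l+1})^2$.
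- **Instance II.** Here $f=\frac\epsilon bf_0$. The set $\mathcal C_1$ is $\mathcal B$ with the added constraints $u_{ijl}\le u_{ij,l+1}$ for all even $l<m$. The set $\mathcal C_2$ is defined in the same way with odd $l$.

In both instances, a point of $\mathcal B$ whose chains are constant lies in $\mathcal C_1\cap\mathcal C_2$. The origin is such a point.

**Lemma D.1 (No Early Stationary Points).** *Let $x\in\mathcal B$ have $S_{N+1}=0$, and put $t_{ij}=(v_{ij}-w_{ij})_+$. There is $y\in\mathcal B$ with constant chains such that*
$$\langle\nabla f_0(x),x-y\rangle\ge6b-\sum_{i,j}t_{ij}^2 .$$

*Proof.* Let $a\le N$ be the largest index with $S_a\ge1/4$, and put
$$\eta=(1-S_a)+S_{a+1}=\sum_{i\ne a}\mu_i .$$
Give $y$ the coordinates $S_i^y=1$ for $i\le a$ and $S_i^y=1/2$ for $i>a$. If some $w_{aj}<1$, let $j^*$ be the first such index and set the whole chain $(a,j^*)$ of $y$ equal to $R/2$. Set all other chains of $y$ to zero. Then $y\in\mathcal B$.

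The concave term of $f_0$ contributes $2W\sum_iS_i(S_i^y-S_i)$. Every summand is nonnegative. The indices $a$ and $a+1$ alone give at least $W\eta/2=254R\eta$.

Next, every partial derivative of $\Gamma$ at $x$ in a coordinate where $y$ is nonzero is nonpositive, because $x\ge0$ and $U'$ vanishes on $(-\infty,1]$. If $j^*$ exists, then $-\partial\Gamma/\partial v_{aj^*}\ge1/4$. Otherwise $-\partial\Gamma/\partial S_{a+1}\ge60\sum_{j\ge b}w_{aj}\ge60b$. In both cases
$$-\langle\nabla\Gamma(x),y\rangle\ge30b .$$
For $b=1$, the same argument gives the bound $30\max\{1,w_{a1}\}$.

It remains to bound $\langle\nabla\Gamma(x),x\rangle$. We have
$$\sum_iS_{i+1}\sum_{j\ge b}w_{ij}\le R(\eta+S_{a+1})\le2R\eta,\qquad\sum_{i\ne a}v_{i1}\le R\eta .$$
Therefore
$$\langle\nabla\Gamma(x),x\rangle\ge\sum_{i,j}w_{ij}U'(w_{ij})-2\sum_{i}\sum_{j\ge2}w_{i,j-1}v_{ij}-2v_{a1}-242R\eta .$$

If $b=1$, the two sums vanish and $2v_{a1}\le2w_{a1}+1+t_{a1}^2$. The three contributions then total at least $27-t_{a1}^2$.

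If $b\ge2$, use
$$2w_{i,j-1}v_{ij}\le2w_{i,j-1}^2+w_{ij}^2+t_{ij}^2,\qquad2v_{a1}\le2+w_{a1}^2+t_{a1}^2 .$$
Each $w_{ij}^2$ is subtracted at most three times. By (7), block $a$ then contributes at least $-12(2b-1)$, and the other blocks together at least $-12R\eta$. Thus
$$\langle\nabla\Gamma(x),x\rangle\ge-24b-254R\eta-\sum_{i,j}t_{ij}^2 .$$
Adding the three contributions proves the lemma. ∎

Order the coordinates as follows: the $u_{1jl}$ lexicographically, then $S_2$, then the $u_{2jl}$, then $S_3$, and so on. Call $(i,j,l)$ a *link* if $j\le b$ and $l<m$. Number the $Nbm$ links lexicographically. If link $p$ is $(i,j,l)$, let $V_p$ be the span of the coordinates up to and including $u_{ijl}$. Every point of $V_p$ has $S_{N+1}=0$.

**Lemma D.2 (Slow Discovery).** *Let $x\in V_p$. In Instance I, the projection of $x$ lies in $V_p$. In Instance II, $\nabla f(x)\in V_p$. If $p<Nbm$, then in both instances the gradient at $x$ and the projections of $x$ lie in $V_{p+1}$.*

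*Proof.* Let link $p$ be $(i,j,l)$. At $x$ we have $w_{ij'}=0$ for all $j'\ge j$, and this includes all $j'\ge b$. Also $v_{ij'}=0$ for $j'>j$, and every coordinate from $S_{i+1}$ onward is zero. So all partial derivatives of $f_0$ beyond $u_{ijl}$ vanish, and $\nabla f_0(x)\in V_p$. The gradient of $P$ can add only the coordinate $u_{ij,l+1}$, which belongs to $V_{p+1}$.

Let $\Pi_p$ set to zero all coordinates outside $V_p$. If $\Pi_p$ maps a closed convex set into itself, then the projection onto that set maps $V_p$ into $V_p$. Indeed, $\Pi_p$ does not increase the distance to a point of $V_p$, and projections are unique.

The map $\Pi_p$ preserves $\mathcal B$, since it can only increase $\mu_i$ and it empties all later blocks. The only chain inequality it can violate is $u_{ijl}\le u_{ij,l+1}$. Since $m$ is even, the parity of $l$ alternates with $p$. So each set of Instance II is preserved by $\Pi_p$ or by $\Pi_{p+1}$. ∎

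We now prove Theorem 5.3.

**Choice of parameters.** For a direction $x$, applying $2|st|\le s^2+t^2$ to the bilinear terms gives
$$|\nabla^2f_0[x,x]|=\mathcal O\Big(b\sum_{i\ge2} S_i^2+\sum_{i,j}(v_{ij}^2+w_{ij}^2)\Big)$$
at every point. Also $\nabla^2P[x,x]\le4m^2\|x\|^2/\beta^2$. The only nonconstant part of the Hessian is the diagonal $U''(w_{ij})$, where $U''$ is 6-Lipschitz with values in $[0,6]$. Hence there is an absolute constant $C_0\ge6$ such that
$$\|\nabla^2f\|\le\frac{C_0\epsilon(N+bm^2)}{H^2}\ \text{ in Instance I},\qquad\|\nabla^2f\|\le\frac{C_0\epsilon(N+b)}{H^2}\ \text{ in Instance II},$$
and in both instances
$$\|\nabla^2f(x)-\nabla^2f(x')\|\le\frac{C_0\epsilon b}{H^2}\min\Big\{1,\frac{b\|x-x'\|}H\Big\}.\tag{8}$$

Let $c_1=1/(2C_0)$ and $X=LH^2/\epsilon$. By taking $c$ small, we may assume $X\ge\max\{3840,4/c_1\}$. Set
$$N=\lfloor c_1X\rfloor,\qquad b=\max\{1,\lfloor c_1^2K_\epsilon\rfloor\}.$$
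Since $K_\epsilon\le3X$, we have $4b\le c_1X$. Let $m$ be the largest even integer not exceeding
$$\sqrt{c_1X/b}\quad\text{in Instance I},\qquad\frac{\beta\sqrt b}\delta=\frac H{960\sqrt b\,\delta}\quad\text{in Instance II}.$$
We use Instance II only when $\delta\le H/(1920\sqrt{K_\epsilon})$. Thus $m\ge2$ in both cases.

These choices give $\|\nabla^2f\|\le L$. Since $\|\nabla f(0)\|=960\epsilon/H\le LH/4$, Assumption 1 holds with $G=LH$ on the open ball of radius $3H/4$ about the origin.

It remains to check that $\omega$ is a modulus. If $b=1$, the Hessian is constant. If $b\ge2$, then $K'=K_\epsilon-1\ge C_0b$. The minimality of $K_\epsilon$ gives
$$\omega(H/b)\ge\omega(H/K')>K'\epsilon/H^2\ge C_0\epsilon b/H^2 .$$
Concavity and monotonicity give $\omega(s)\ge\omega(H/b)\min\{1,bs/H\}$, which dominates (8).

**The resisting oracle.** Call evaluations in Instance I, and projections in Instance II, *advancing* calls. Suppose the method makes fewer than $Nbm$ advancing calls.

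Embed the instance in $\mathbb R^n$ by a linear isometry $O$, where $n$ exceeds its dimension by $N_f+N_P+1$. The embedded objective is $f(O^T\theta)$ and the sets are $O\mathcal C_i$. All parameters are unchanged. A gradient or projection at $\theta$ is obtained by applying $O$ to the original answer at $O^T\theta$.

We choose $O$ as the method runs. Initially $p=1$ and $O$ is fixed only on $V_1$. At each query $\theta$, we require the images of all axes not yet fixed to be orthogonal to $\theta$. Then $O^T\theta$ is a known point of $V_p$. If the call is advancing, we extend $O$ to $V_{p+1}$ subject to all requirements so far, and increase $p$. The choice of $n$ leaves room for this. By Lemma D.2, the answer is then determined.

We impose the same orthogonality requirement for the output $\hat\theta$ and then complete $O$. The resulting fixed instance reproduces every answer, and $x=O^T\hat\theta$ has $S_{N+1}=0$. If $\hat\theta$ is an $(\epsilon,\delta)$-FOSP of the embedded instance, then $x$ is one of the original instance. We show that this is impossible, using the point $y$ of Lemma D.1.

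**Instance I.** The chains of $y$ are constant. By the Cauchy–Schwarz inequality,
$$\langle\nabla P(x),x-y\rangle=2P(x)\ge\sum_{i,j}(v_{ij}-w_{ij})^2 .$$
Hence $\langle\nabla f(x),x-y\rangle\ge6\epsilon$, a contradiction. Therefore
$$N_f\ge Nbm=\Omega\big(X^{3/2}\sqrt{K_\epsilon}\big).$$

**Instance II.** We have $x\in\mathcal C_1$, and there is $x'\in\mathcal C_2$ with $\|x-x'\|\le\delta$. Since $x$ satisfies the even chain inequalities and $x'$ the odd ones,
$$t_{ij}\le\sum_{l\text{ odd}}(u_{ijl}-u_{ij,l+1})_+\le\sum_{l=1}^m|u_{ijl}-u'_{ijl}| .$$
So $\sum t_{ij}^2\le m^2\delta^2/\beta^2\le b$. This gives $\langle\nabla f(x),x-y\rangle\ge5\epsilon$, again a contradiction. Therefore
$$N_P\ge Nbm=\Omega\big(X\sqrt{K_\epsilon}\,H/\delta\big).$$

Finally, if $\delta>H/(1920\sqrt{K_\epsilon})$, then $H/\delta=\mathcal O(\sqrt X)$, and the bound on $N_f+N_P$ follows from the bound on $N_f$. Since $X=GH/\epsilon$, the theorem is proved. ∎

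**Consequence for SPACE.** Consider the iteration analyzed by Yang et al., which is a gradient step followed by the two projections in either order. Run it on Instance II from the origin with $F^k=I$. By Lemma D.2, iterate $k$ lies in $V_{1+2k}$ as long as $k<Nbm/2$, whatever the step sizes are. None of these iterates is an $(\epsilon,\delta)$-FOSP, and so none is an exactly feasible $\epsilon$-FOSP. With $L,G,H$ and $\epsilon$ fixed, $m$ is unbounded as $\delta\to0$.
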